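\documentclass[12pt,abstract]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Equilibrium payoffs of partially asymmetric zero-sum games with two strategic variables: two equalities and no other restriction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-sum games of $n\geq3$ players, each of whom uses one of two strategic variables. A payoff is quasi-concave in the player's own variable and quasi-convex in each other player's variable, and best responses and equilibria are unique. Let all players but one, the alien, be interchangeable. Satoh and Tanaka proved that the alien's choice of variable does not matter in the two cases where the others all use the same variable. We prove the following.
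\begin{enumerate}
\item These two equalities are the only restrictions on equilibrium payoffs. Every zero-sum table of payoffs over the $2^n$ choices of variables that respects the symmetry and the two equalities comes from a smooth game with scalar strategies and a suitable nonlinear relation between the variables.
\item For every other division of the players into two or more types, every zero-sum table that respects the symmetry comes from such a game.
\item Every table in the first result also arises with the linear demand of the relative profit oligopoly, if outputs and prices are unrestricted in sign and each firm has one additional, suitably designed instrument.
\end{enumerate}
When the players of a game with one alien first choose their variables, a pure subgame perfect equilibrium always exists for $n=3$, and can fail to exist for every $n\geq4$.
\end{abstract}

\begin{description}
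\item[Keywords:] partially asymmetric zero-sum game, two strategic variables, equilibrium payoffs, two-stage game
\end{description}

\section{Introduction}

Each player $i$ of a zero-sum game may use either $t_i$ or $s_i$ as a strategic variable, as a firm may set either its output or its price. With $n$ players there are $2^n$ patterns of competition. The equilibrium payoffs in all these patterns form what we call the \emph{table} of the game. We ask which tables can occur.

With two players all patterns are equivalent (\cite{st16}). So they are when all players are interchangeable, under an additional assumption on the signs of payoff changes (\cite{hst}). \cite{st18a} treat three players of whom two are interchangeable, and obtain two equivalences: the third player's choice of variable is immaterial if both others use $t_i$, and also if both use $s_i$. \cite{st18b} extend this to $n$ players with one \emph{alien}. Both papers show by linear oligopolies that several other pairs of patterns are not equivalent, and the second gives a four-firm example with two aliens.

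Such examples leave much room for improvement. A general theorem might still rank the Cournot and Bertrand payoffs, place a mixed pattern between them, or say which variable a player prefers. Statements of the last kind do hold in particular models.\footnote{For profit maximizing duopolists with substitute goods, quantity setting is dominant (\cite{sv}). In a linear three-firm relative profit oligopoly, the two identical firms set quantities in the pure equilibria of the two-stage game (\cite{st14}).} In Section 3 we prove that there is no such general theorem for the quasi-concave, quasi-convex games with unique best responses and equilibria defined in Section 2.
\begin{enumerate}
\item With one alien, a zero-sum table that respects the symmetry occurs if and only if it satisfies the two known equalities. Under the same symmetry and equalities we can instead prescribe the equilibrium strategies of all players other than the alien.
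\item With any other division into two or more types, every zero-sum table that respects the symmetry occurs.
\end{enumerate}
In both results the prescribed numbers are attained exactly, by a smooth game with scalar strategies. We construct the relation between the variables as well as the payoffs, and the relation is nonlinear. The results are similar in spirit to the theorem of Sonnenschein, Mantel and Debreu on excess demand (see \cite{debreu}), but the proofs are unrelated.

Section 4 contains two applications.
\begin{enumerate}
\item The same tables with one alien arise from the linear oligopoly of \cite{st18a}, without sign constraints, when each firm is given one more instrument.
\item In the two-stage game with one alien, the two equalities guarantee a pure subgame perfect equilibrium for three players and for no larger number.
\end{enumerate}

In the next section we set out the model and three lemmas.

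\section{The model}

The set of players is $N=\{1,\dots,n\}$, $n\geq3$. The variables $t_i$ and $s_i$ lie in compact convex subsets $T$ and $S$ of Hausdorff topological vector spaces. They are related by $s_i=f_i(t)$, where $t=(t_1,\dots,t_n)$. Player $i$ receives $u_i(t)$.

A \emph{pattern} is the set $K\subset N$ of players who use $s_i$. Let $f^K(t)$ have $i$-th component $f_i(t)$ for $i\in K$ and $t_i$ for $i\notin K$. We call the game \emph{admissible} if the following conditions hold for every $K$.
\begin{description}
\item[(A1)] $f^K$ is a homeomorphism of $T^n$ onto $S^K\times T^{N\setminus K}$.
\item[(A2)] The $u_i$ are continuous and sum to zero. In the variables of pattern $K$, $u_i$ is quasi-concave in Player $i$'s variable and quasi-convex in the variable of each other player.
\item[(A3)] In pattern $K$ best responses are unique, and there is exactly one pure Nash equilibrium. We denote its $t$-coordinates by $e(K)$.
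\end{description}
These are the hypotheses of \cite{st18a}, imposed in every pattern, together with uniqueness of equilibrium. The table of the game is $v_i(K)=u_i(e(K))$.

We call an admissible game \emph{smooth} if $T=S$ is a compact interval, the $u_i$ are $C^\infty$, the $f^K$ are $C^\infty$ diffeomorphisms, and in every pattern each payoff is strictly concave in the player's own variable. Such a game has no further equilibria in mixed strategies.

The players are divided into \emph{types}. Let $G$ be the group of permutations of $N$ that preserve each type, and put $(\sigma t)_{\sigma(i)}=t_i$. We require $u_{\sigma(i)}(\sigma t)=u_i(t)$ and $f_{\sigma(i)}(\sigma t)=f_i(t)$ for $\sigma\in G$. Uniqueness gives $e(\sigma K)=\sigma e(K)$. Hence every table satisfies
\begin{equation}
\sum_{i\in N}v_i(K)=0,\qquad v_{\sigma(i)}(\sigma K)=v_i(K)\quad(\sigma\in G).\label{T1}
\end{equation}
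The game has \emph{one alien} if the types are $R=\{1,\dots,r\}$ and $\{n\}$, where $r=n-1$. The members of $R$ are called \emph{rivals}.

The first lemma is the result of \cite{st18a,st18b}. We include a short version of their argument.

\begin{lemma}\label{l1}
In an admissible game with one alien, $e(\emptyset)=e(\{n\})$ and $e(R)=e(N)$. In particular,
\begin{equation}
v(\emptyset)=v(\{n\}),\qquad v(R)=v(N).\label{T2}
\end{equation}
\end{lemma}

\begin{proof}
Put $e=e(\emptyset)$, take $i\in R$, and hold the other rivals at $e$. When $t_i=e_i$, symmetry gives $u_i=-u_n/r$. Thus $(e_i,e_n)$ is a saddle point of $u_i$, and $e_i$ is a maximin strategy against $t_n$. For each $t_i$ the map $t_n\mapsto s_n$ is a bijection, so $e_i$ is also a maximin strategy against $s_n$.

By the theorem of \cite{sion}, $\max\min=\min\max$ for a continuous quasi-concave, quasi-convex function on a product of compact convex sets. Hence $(e_i,\hat s_n)$ is a saddle point for some $\hat s_n$. This $\hat s_n$ minimizes $u_i=-u_n/r$ given $e_i$, so it is the alien's unique best response $f_n(e)$. Therefore each $e_i$ is a best response to $f_n(e)$, and $e=e(\{n\})$. The second equality follows by exchanging the roles of $t$ and $s$.
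\end{proof}

Our games will be defined on $Q=[-1,1]^n$. They depend on a small number $\eps>0$ and on a parameter $\theta$ in a closed ball $\Theta$ of a finite-dimensional normed space $V$. We write $O(\eps^k)$ for $\eps^k$ times a function that is smooth in $(t,\theta,\eps)$ up to $\eps=0$. Such terms may be differentiated in $t$. We write $\partial_j=\partial/\partial t_j$. Throughout, $\chi:[-1,1]\to[0,1]$ is a fixed smooth function with $\chi=1$ on $[-\frac12,\frac12]$ and $\chi(\pm1)=0$.

\begin{lemma}\label{l2}
Suppose that $f_i=t_i+O(\eps)$, and that $f_i=t_i$ whenever $t_i=\pm1$. The following hold for small $\eps$, uniformly in $\theta$.
\begin{enumerate}
\item Each $f^K$ is a diffeomorphism of $Q$. When Player $j$ moves alone in pattern $K$, $t$ follows a curve on which $t_j$ increases from $-1$ to $1$. The derivative $D_j$ with respect to $t_j$ along these curves has the form
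\[D_j=\partial_j+\sum_{k\in K\setminus\{j\}}O(\eps)\,\partial_k.\]
\item If $D_ju=\eps^k(F(t,\theta)+O(\eps))$ with $F$ smooth and $\partial_jF<0$ everywhere, then $u$ is strictly concave in Player $j$'s variable. If $\partial_jF>0$ everywhere, it is strictly convex.
\item Let $F:Q\times\Theta\to\mathbb R^n$ be smooth. Suppose that each $F(\cdot,\theta)$ has exactly one zero, which is interior and has a nonsingular Jacobian. Then $F+O(\eps)$ has exactly one zero. It is continuous in $\theta$ and differs from the zero of $F$ by $O(\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $f^K-\mathrm{id}$ has Lipschitz constant less than one, so $f^K$ is injective with nonsingular derivative. Each $f_i$ is increasing in $t_i$ and fixes $\pm1$. Hence $f^K$ maps $Q$ into $Q$, and it is onto by the Poincar\'e--Miranda theorem. The tangent to Player $j$'s curve is the $j$-th column of the inverse Jacobian of $f^K$, which is $I+O(\eps)$. This gives 1.

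Let $\nu$ be Player $j$'s variable, $t_j$ or $f_j$. Then $D_j\nu=1+O(\eps)$ and $D_j^2\nu=O(\eps)$, so
\[\frac{d^2u}{d\nu^2}=\frac{D_j^2u\,D_j\nu-D_ju\,D_j^2\nu}{(D_j\nu)^3}=\eps^k(\partial_jF+O(\eps)).\]
This gives 2. Statement 3 follows from the implicit function theorem and compactness of $Q\times\Theta$.
\end{proof}

If each payoff is strictly concave in the player's own variable, $t$ is an equilibrium of pattern $K$ exactly when, for every $j$,
\begin{equation}
D_ju_j\geq0\ \text{ if }t_j>-1,\qquad D_ju_j\leq0\ \text{ if }t_j<1.\label{foc}
\end{equation}

The last lemma turns an approximate realization into an exact one.

\begin{lemma}\label{l3}
Let $\Theta$ have center $\theta^*$ and radius $\rho$. If $A:\Theta\to V$ is continuous and $\|A(\theta)-\theta\|\leq\rho$ on $\Theta$, then $A(\theta)=\theta^*$ for some $\theta\in\Theta$.
\end{lemma}

\begin{proof}
Apply Brouwer's theorem to $\theta\mapsto\theta^*+\theta-A(\theta)$.
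\end{proof}

\section{The main results}

We begin with one alien. A \emph{schedule} is a family of vectors $y(K)\in\mathbb R^r$, $K\subset N$, such that
\[y_{\sigma(i)}(\sigma K)=y_i(K)\quad(\sigma\in G),\qquad y(\emptyset)=y(\{n\}),\qquad y(R)=y(N).\]
By Lemma \ref{l1}, the rivals' equilibrium strategies in a smooth game form a schedule.

\begin{theorem}\label{t1}
Let $n\geq3$, and let there be one alien.
\begin{enumerate}
\item A family $v(K)\in\mathbb R^n$, $K\subset N$, is the table of an admissible game if and only if it satisfies \eqref{T1} and \eqref{T2}. The game can be taken to be smooth.
\item For every schedule $y$ there is a smooth game with $e_i(K)=y_i(K)$ for all $i\in R$ and all $K$.
\end{enumerate}
\end{theorem}

In the construction, the alien's strategy has almost no direct effect on payoffs, but its equilibrium value records the pattern. The rivals' best responses read this value and move to the prescribed point.

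\begin{proof}
Necessity in the first statement has been shown. For the constructions write $x=(t_1,\dots,t_r)$, $z=t_n$ and $X(x)=\sum_{i\in R}x_i$. Given $K$, let $M=K\cap R$ and $m=|M|$, and let $1_M$ be the indicator of $M$. Put $d=1$ if $n\in K$ and $d=0$ otherwise. Define
\begin{equation}
(Lx)_i=X-x_i\quad(i\in R),\qquad (Lx)_n=-(r-1)X.\label{L}
\end{equation}
Since $r\geq2$, $L$ is an isomorphism from $\mathbb R^r$ onto the vectors of $\mathbb R^n$ with zero sum. It commutes with $G$. Thus the families satisfying \eqref{T1} and \eqref{T2} are exactly the families $Ly(K)$ with $y$ a schedule. We fix a schedule $y^*$. We shall realize $Ly^*$ as a table and, by a second choice of parameter, $y^*$ as the rivals' strategies.

\begin{enumerate}
\item \emph{The parameters.} For a schedule $y$ and a set $M\subset R$, put $y^0=y(M)$ and $y^1=y(M\cup\{n\})$. Both vectors are constant on $M$ and on $R\setminus M$. Let
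\[\lambda_M(x)=\mu X(x)+\sum_{k\in M}x_k.\]
If $y^{*0}\neq y^{*1}$, at most one $\mu$ gives $\lambda_M(y^{*0})=\lambda_M(y^{*1})$. Choose $\mu\in(0,1)$ different from all these values.

Let $V$ be the space of schedules that have $y^0=y^1$ for every $M$ for which $y^*$ does. Take a ball $\Theta\subset V$ around $y^*$ on which $\lambda_M(y^0)\neq\lambda_M(y^1)$ for all the remaining $M$.

We may multiply $y^*$ and $\Theta$ by a small positive number, because this can be undone at the end by rescaling the payoffs or the interval $T$. So we assume that all entries of all $y\in\Theta$ are at most $\delta$ in absolute value. Here $\delta$ is sufficiently small in terms of $n$, and below $C$ denotes constants that depend only on $n$. Put
\[h=\frac1{4r},\qquad I_m=\Bigl[mh-\frac h4,\ mh+\frac h4\Bigr],\qquad z_d=mh+\lambda_M(y^d).\]
Then $z_0$ and $z_1$ lie in the interior of $I_m$. Finally let
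\[\phi(x_i)=\chi(x_i)(h+x_i),\qquad w_i(x)=\mu x_i+1_M(i)\phi(x_i),\qquad \hat w_i=w_i-\frac1r\sum_{j\in R}w_j.\]

\item \emph{Three auxiliary functions.} Fix $y\in\Theta$ and $M$. We define curves $\xi^0(z),\xi^1(z)\in\mathbb R^r$, constant on $M$ and on $R\setminus M$, such that
\begin{equation}
X(\xi^0(z))=X(\xi^1(z)),\qquad \lambda_M(\xi^d(z))=\lambda_M(y^d),\qquad \xi^d(z_d)=y^d.\label{xi}
\end{equation}
If $y^0=y^1$, let both curves equal $y^0$. Otherwise $0<m<r$ and $z_0\neq z_1$. Take a fixed smooth $\psi:\mathbb R\to[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$, and put
\[P(z)=X(y^0)+\bigl(X(y^1)-X(y^0)\bigr)\,\psi\Bigl(\frac{z-z_0}{z_1-z_0}\Bigr).\]
Let $\xi^d(z)$ have the entry $(\lambda_M(y^d)-\mu P(z))/m$ on $M$ and the entry $((1+\mu)P(z)-\lambda_M(y^d))/(r-m)$ on $R\setminus M$. Then $X(\xi^d)=P$ and \eqref{xi} holds. In both cases all entries are bounded by $C\delta$.

Next choose functions $\alpha,\beta,\gamma$ of $z$ so that
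\begin{equation}
\xi_i^0=\alpha-\gamma\,(m-1_M(i))\quad(i\in R),\qquad \xi^0-\xi^1=\beta\,\hat w(\xi^1).\label{abc}
\end{equation}
The first equation determines $\alpha$ and $\gamma$, where we set $\gamma=0$ if $m\in\{0,r\}$. In the second we set $\beta=0$ if $y^0=y^1$. Otherwise $\xi^0-\xi^1$ and $\hat w(\xi^1)$ both lie in the one-dimensional space of zero-sum vectors that are constant on $M$ and on $R\setminus M$. The two entries of $\hat w(\xi^1)$ differ by at least $h-C\delta\geq h/2$. Hence $\beta$ is well defined.

The three functions are smooth in $(z,y)$ and bounded by $C\delta$. By symmetry they depend on $M$ only through $m$. Multiply the functions for $m$ by a fixed smooth cutoff with values in $[0,1]$, equal to one on $I_m$ and supported in $(mh-h/2,mh+h/2)$, and sum over $m$. We obtain single functions $\alpha,\beta,\gamma$, bounded by $C\delta$ and vanishing at $z=\pm1$, which satisfy \eqref{abc} on each $I_m$. Their derivatives may be large, but they are fixed before $\eps$ is chosen.

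\item \emph{The game.} For $i\in R$ let
\begin{align*}
f_i&=x_i+\eps\,\phi(x_i)z+\eps^2\chi(x_i)\gamma(z)X,\\
u_i&=(1-\eps\mu z)(X-x_i)+\eps\,\frac{r-1}{2r}z^2+\eps^2\Bigl(\alpha(z)x_i-\frac{x_i^2}2\Bigr),
\end{align*}
and let
\[f_n=z+\eps\,\beta(z)X,\qquad u_n=-\sum_{i\in R}u_i.\]
This game is zero-sum and symmetric among the rivals, and Lemma \ref{l2} applies.

When the alien moves, the equations $D_nf_k=0$ for $k\in M$ give
\[D_nx_k=-\eps\phi(x_k)+O(\eps^2).\]
When a rival $i$ moves, either $z$ is fixed ($d=0$) or $D_if_n=0$ ($d=1$). Together with $D_if_k=0$ for $k\in M\setminus\{i\}$, this gives
\[D_iz=-\eps d\beta+O(\eps^2),\qquad D_ix_k=\eps^2\bigl(d\beta\,\phi(x_k)-\gamma\chi(x_k)\bigr)+O(\eps^3).\]
Substituting, we obtain for $i\in R$
\[D_nu_i=\eps E_i+O(\eps^2),\qquad D_iu_i=\eps^2F_i+O(\eps^3),\qquad D_nu_n=\eps(r-1)F_n+O(\eps^2),\]
where
\begin{align*}
E_i&=\frac{r-1}r\,z-\sum_{j\in R\setminus\{i\}}w_j,\\
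F_i&=\alpha-x_i-\gamma\sum_{k\in M\setminus\{i\}}\chi(x_k)-d\beta E_i,\\
F_n&=\sum_{j\in R}w_j-z.
\end{align*}
We have $\partial_jF_j=-1$ for all $j\in N$, and $\partial_nE_i>0$. By Lemma \ref{l2}, each payoff is strictly concave in the player's own variable, and each rival's payoff is strictly convex in the alien's variable. For distinct rivals $i,j$,
\[D_ju_i=1+O(\eps),\qquad D_ju_n=-(r-1)+O(\eps).\]
So these payoffs are monotone, hence quasi-convex, in Player $j$'s variable. We have verified (A1), (A2) and uniqueness of best responses.

\item \emph{The equilibria.} On $Q$ we have $|F_i+x_i|\leq C\delta$ for $i\in R$. Hence any zero of $F$, and for small $\eps$ any solution of \eqref{foc}, satisfies $|x_i|\leq C\delta<\frac12$. At such a point
\[F_n=mh+\lambda_M(x)-z,\]
and therefore $z$ lies in the interior of $I_m$. In particular, the equilibria are exactly the zeros of $(D_ju_j)_{j\in N}$.

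In the region $|x_i|<\frac12$, $z\in I_m$, we use \eqref{abc} and the identity $E_i=\hat w_i-\frac{r-1}rF_n$ to write
\[F_i=H_i+d\beta\,\frac{r-1}r\,F_n,\qquad H=\xi^0(z)-x-d\beta(z)\,\hat w(x).\]
The map $H$ is affine in $x$, and its linear part is within $C\delta$ of $-I$. By \eqref{abc}, its unique zero is $x=\xi^d(z)$. Along this curve \eqref{xi} gives $F_n=z_d-z$. Thus $F$ has the unique zero $(y^d,z_d)$.

The Jacobian at this zero is nonsingular, because $\partial H/\partial x$ is invertible and $F_n$ has derivative $-1$ along the curve $H=0$. By Lemma \ref{l2} the equilibrium is unique and continuous in $y$, and
\begin{equation}
(e_i(K))_{i\in R}=y(K)+O(\eps),\qquad u(e(K))=Ly(K)+O(\eps).\label{approx}
\end{equation}
The game is therefore smooth.

\item \emph{Exact realization.} If $M$ is one of the sets with $y^0=y^1$, then $\beta=0$ and $f_n=z$ for $z\in I_m$. The operators $D_j$ of the patterns $M$ and $M\cup\{n\}$ then agree near $e(M)$, so $e(M)=e(M\cup\{n\})$. Consequently the two maps
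\[y\mapsto\bigl(L^{-1}u(e(K))\bigr)_K,\qquad y\mapsto\bigl((e_i(K))_{i\in R}\bigr)_K\]
take $\Theta$ into $V$. They are continuous, and by \eqref{approx} they converge uniformly to the identity as $\eps\to0$. For small $\eps$, Lemma \ref{l3} shows that each of them takes the value $y^*$. This proves both statements.\qedhere
\end{enumerate}
\end{proof}

The tables in Theorem \ref{t1} form a linear space of dimension $4n-6$. For $n=3$ consider the six patterns in Section 4 of \cite{st18a}. The common payoff of the rivals in Patterns 1 and 2, their common payoff in Patterns 4 and 6, and their two payoffs in each of Patterns 3 and 5 can be any six real numbers.

For the remaining divisions into several types, even the two equalities disappear.

\begin{theorem}\label{t2}
Suppose that there are at least three types, or two types with at least two players each. Then every family $v$ satisfying \eqref{T1} is the table of a smooth game. In this game, in every pattern, each payoff is strictly convex in the variable of each other player.
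\end{theorem}

Here we start from a game with a whole segment of equilibria. A perturbation makes the pattern select a point of the segment. The computation is a Lyapunov--Schmidt reduction.

\begin{proof}
\begin{enumerate}
\item \emph{A matrix.} Let the types have sizes $n_1,\dots,n_l$. We need an $l\times l$ matrix $B$ with zero row and column sums, with no zero column, and with $B_{aa}\neq0$ exactly when $n_a\geq2$. For $l=2$ take $B=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. For $l\geq3$, with unit vectors $\mathbf e_a$ indexed modulo $l$, take
\[B=\sum_{a:\,n_a\geq2}(\mathbf e_a-\mathbf e_{a+1})(\mathbf e_a-\mathbf e_{a-1})^{\top}+\frac12\sum_a(\mathbf e_a\mathbf e_{a+1}^{\top}-\mathbf e_{a+1}\mathbf e_a^{\top}).\]
No column is zero, since $B_{a,a+1}$ is not an integer.

Define an $n\times n$ matrix $U$ with $U_{ii}=0$ as follows. For $i\neq j$ of types $a$ and $b$, let $U_{ij}=B_{ab}/(n_an_b)$ if $a\neq b$, and $U_{ij}=B_{aa}/(n_a(n_a-1))$ if $a=b$. Then $U$ is $G$-invariant, has zero row and column sums, and has no zero column. Moreover $U_{ij}\neq0$ for distinct players of one type.

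Choose $h_k>0$, depending only on the type of $k$, so that $\sum_kh_k<\frac12$ and the $l$ values are rationally independent. Then $\tau_K=\sum_{k\in K}h_k$ determines $K$ up to the action of $G$. Put $P_{ki}=-nh_kU_{ik}/\sum_jU_{jk}^2$.

\item \emph{The game.} Write $\tau=\frac1n\sum_it_i$ and $y_i=t_i-\tau$. Let $\gamma_i$ and $W_i$ be polynomials that depend only on the type of $i$, with $\sum_iW_i=0$. They are chosen in Step 4. Put
\begin{align*}
q_i&=\frac1{2(n-2)}\Bigl(\sum_ky_k^2-ny_i^2\Bigr),\\
u_i&=\sum_jU_{ij}t_j+q_i+\eps\Bigl(W_i(\tau)-\frac n{n-1}\tau y_i\Bigr),\\
f_k&=t_k+\eps\,\chi(t_k)\Bigl(\sum_jP_{kj}t_j+\gamma_k(\tau)\Bigr).
\end{align*}
The game is zero-sum and respects the types. For $j\neq i$,
\[\partial_iq_i=-y_i,\qquad \partial_jq_i=\frac{y_i+y_j}{n-2},\qquad \partial_i^2q_i=-\frac{n-1}n,\qquad \partial_j^2q_i=\frac1n.\]
Lemma \ref{l2} gives (A1) and the required strict concavity and convexity.

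\item \emph{The equilibria.} For $k\in K\setminus\{i\}$ we have $D_it_k=-\eps\chi(t_k)(P_{ki}+\gamma_k'/n)+O(\eps^2)$. Hence
\begin{equation}
D_iu_i=-y_i+\eps Y_i(t)+O(\eps^2),\label{Y}
\end{equation}
where $Y_i$ is smooth. On the diagonal $y=0$,
\[Y_i=-\tau+\frac{W_i'(\tau)}n-\chi(\tau)\sum_{k\in K}U_{ik}\Bigl(P_{ki}+\frac{\gamma_k'(\tau)}n\Bigr).\]
Let a bar denote the average over $i$. By the choice of $P$ and the zero column sums of $U$, on the diagonal
\[\bar Y=-\tau+\chi(\tau)\tau_K.\]

For small $\eps$ no equilibrium lies on the boundary of $Q$. Otherwise take a convergent sequence of boundary equilibria, and of their parameters, with $\eps\to0$. Its limit is on the diagonal, since off the diagonal the largest coordinate would violate \eqref{foc} and \eqref{Y}. So the limit is $\pm(1,\dots,1)$. Near $(1,\dots,1)$, \eqref{foc} makes every $D_iu_i$ nonnegative, whereas their average divided by $\eps$ tends to $\bar Y=-1$. The other corner is excluded in the same way.

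Thus the equilibria are the zeros of $\Delta=(D_iu_i)_i$. Equivalently, they are the zeros of the map with components
\[\Delta_i-\bar\Delta+\bar\Delta/\eps=-y_i+\bar Y(t)+O(\eps).\]
The limit map vanishes only when $y=0$ and $\tau=\chi(\tau)\tau_K$, that is, only at $(\tau_K,\dots,\tau_K)$. Its Jacobian there is nonsingular, because $\bar Y$ has derivative $-1$ along the diagonal. By Lemma \ref{l2} the equilibrium is unique and is within $O(\eps)$ of this point.

Let $Y^K$ be the value of $Y$ at this point. By \eqref{Y}, $y=\eps Y^K+O(\eps^2)$ at the equilibrium. Since the row sums of $U$ vanish,
\begin{equation}
\eps^{-1}u_i(e(K))=(UY^K)_i+W_i(\tau_K)+O(\eps).\label{pay}
\end{equation}

\item \emph{Choice of the polynomials.} Let $V$ be the space of families satisfying \eqref{T1}, and let $\Theta\subset V$ be the unit ball around the desired table. Take $v\in\Theta$. We require $W_i'(\tau_K)=0$ for all $i$ and $K$.

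Suppose that $i\in K$ and $j\notin K$ have the same type, and put $\omega=U_{ij}=U_{ji}\neq0$. For $k\neq i,j$ we have $U_{ik}=U_{jk}$ and $P_{ki}=P_{kj}$. Therefore
\[(UY^K)_i-(UY^K)_j=-\omega\,(Y_i^K-Y_j^K)=-\omega^2\Bigl(P_{ij}+\frac{\gamma_i'(\tau_K)}n\Bigr).\]
Choose $\gamma_i'(\tau_K)$ so that this equals $v_i(K)-v_j(K)$. For a type that is not split by $K$, set $\gamma_i'(\tau_K)=0$. The vector $v(K)-UY^K$ is now constant on each type and has zero sum. We take it as $(W_i(\tau_K))_i$.

These data depend only on the $G$-orbit of $K$, and they are affine in $v$. Hermite interpolation at the distinct numbers $\tau_K$ gives polynomials $\gamma_i,W_i$ that are affine in $v$, with $\sum_iW_i=0$.

By \eqref{pay}, the table of the game with payoffs $u_i/\eps$ is $v+O(\eps)$. It lies in $V$ and is continuous in $v$. Lemma \ref{l3} completes the proof.\qedhere
\end{enumerate}
\end{proof}

\section{Examples}

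\subsection{A linear oligopoly with one more instrument}

The game in Theorem \ref{t1} has a nonlinear relation between the variables, and some payoffs are only shown to be quasi-convex. Both features can be removed if strategies have two components.

Consider the oligopoly of \cite{st18a,st18b} with $n\geq3$ firms. Prices, profits and relative profits are
\[p_i=a-x_i-b\sum_{j\neq i}x_j,\qquad \pi_i=(p_i-c_i)x_i,\qquad \psi_i=\pi_i-\frac1r\sum_{j\neq i}\pi_j,\]
where $0<b<1$ and $c_1=\dots=c_r\neq c_n$. Firms in $K$ set prices and the others set outputs. We let outputs and prices range over $\mathbb R$.

Now let each firm also choose a number $z_i\in[-1,1]$, whichever variable it uses. With $L$ as in \eqref{L}, its payoff is
\begin{equation}
u_i=\psi_i+\eta\Bigl(\rho_i-\frac1r\sum_{j\neq i}\rho_j\Bigr)+\frac1\eta\,L(z_1,\dots,z_r)_i,\qquad \rho_i=z_i\phi_i(x)-\frac{z_i^2}2.\label{olig}
\end{equation}
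Thus the instrument has a private return and generates transfers among the other firms. The game remains zero-sum.

\begin{theorem}\label{t3}
Fix such an oligopoly and a family $v$ satisfying \eqref{T1} and \eqref{T2}. There are $\eta>0$ and smooth compactly supported functions $\phi_i$ such that \eqref{olig} is symmetric among the rivals and has the following properties in every pattern $K$.
\begin{enumerate}
\item Each payoff is strictly concave in the firm's own two variables, and strictly convex in the variables of all other firms jointly.
\item There is a unique equilibrium. Its outputs and prices are those of the original oligopoly in pattern $K$, and its payoffs are $v(K)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item \emph{Curvature and uniqueness.} The variables of a pattern are invertible affine functions of $x$, and total profit $\Pi$ is a strictly concave quadratic function of $x$. If Firm $j$'s variable is fixed, $\pi_j$ is affine in the remaining variables. So $\psi_i=\frac nr\pi_i-\frac1r\Pi$ is strictly convex in the other firms' variables jointly. When Firm $i$ moves alone, $\psi_i$ differs from $\Pi$ by an affine function, so it is strictly concave.

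Suppose that $\phi$ is bounded in $C^2$ independently of $\eta$. The Hessian of $u_i$ in the firm's own variables has a negative entry of order one, the entry $-\eta$ for $z_i$, and cross terms of order $\eta$. Its Hessian in the other firms' variables has a positive definite block of order one, the block $(\eta/r)I$, and cross terms of order $\eta$. Taking Schur complements gives the first property for small $\eta$.

This property implies that there is at most one equilibrium. Following \cite{ni}, put $\Psi(w,e)=\sum_iu_i(w_i,e_{-i})$ in the variables of the pattern. This function is strictly convex in $e$, and $\Psi(w,w)=0$. Also $\Psi(\cdot,e)\leq0$ if $e$ is an equilibrium. The midpoint $w$ of two distinct equilibria $e,e'$ would give $0<\Psi(w,e)+\Psi(w,e')\leq0$.

\item \emph{The original equilibria.} Let $k=|K|$ and $\nu_i=(p_i-c_i)/(1-b)$, and put $\zeta_i=\nu_i-x_i$. The map $x\mapsto\zeta$ is an affine bijection that does not depend on $K$. Put $(\theta_i,\omega_i)=(\nu_i,1)$ for $i\in K$, and $(\theta_i,\omega_i)=(x_i,-1)$ otherwise.

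Let Firm $i$ move so that total output grows at rate $1-b$. Each other price setter's output falls at rate $b$, and each other quantity setter's price falls at rate $b(1-b)$. It follows that
\[\frac{d\pi_j}{1-b}=-b\theta_j\quad(j\neq i),\qquad \frac{d\pi_i}{1-b}=(1+(k-1)b)\zeta_i-b\theta_i.\]
With $\bar\theta$ the average of the $\theta_i$, the first order conditions are therefore
\[\kappa_k\zeta_i=2(\theta_i-\bar\theta),\qquad \kappa_k=\frac{2r(1+(k-1)b)}{nb}.\]
We have $2\theta_i=\nu_i+x_i+\omega_i\zeta_i$, and $\nu_i+x_i+c_i/(1-b)$ is the same for all firms. Hence, with $\Gamma=(c_n-c_1)/(1-b)\neq0$, the conditions say that for some $\lambda$
\[\sum_i\zeta_i=0,\qquad (\kappa_k-\omega_i)\zeta_i=\lambda\quad(i\in R),\qquad (\kappa_k-\omega_n)\zeta_n=\lambda-\Gamma.\]
All $\kappa_k-\omega_i$ are positive. So there is exactly one solution $x(K)$, and $\lambda\neq0$.

If $M=K\cap R$ is neither empty nor $R$, the rivals' $|\zeta_i|$ take two values. The larger is taken exactly on $M$, and the ratio $(\kappa_k+1)/(\kappa_k-1)$ determines $k$. Thus $x(K)$ determines $K$. In the four remaining patterns all rivals have
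\[\zeta_i=\frac{\Gamma}{n\kappa_k-\omega_1-r\omega_n}.\]
The denominator is $n(\kappa_0+1)$ for $K=\emptyset,\{n\}$, and $n(\kappa_0+2r-1)$ for $K=R,N$. Therefore the $x(K)$ are distinct except for the two pairs in \eqref{T2}.

\item \emph{The instrument.} For $y\in\mathbb R^r$ put $y_n=0$ and $g_i(y)=\frac12(y_i^2-\frac1r\sum_{j\neq i}y_j^2)$, $i\in N$. For small $\eta$, the contraction mapping theorem gives a unique solution $y(K)\in[-\frac12,\frac12]^r$ of
\[y=L^{-1}\bigl[\eta\,\bigl(v(K)-\psi(x(K))\bigr)-\eta^2g(y)\bigr].\]
By Step 2 and \eqref{T2}, $y(K)$ depends only on $x(K)$. By uniqueness it respects $G$.

Using radial bump functions of a fixed small radius, construct a symmetric $\phi$ that equals $(y(K),0)$ near each $x(K)$. It is bounded in $C^2$ independently of $\eta$. Since $\phi$ is locally constant at $x(K)$, the point $x=x(K)$, $z=(y(K),0)$ satisfies all first order conditions. It is therefore the unique equilibrium. Its payoff vector is
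\[\psi(x(K))+\eta\,g(y(K))+\eta^{-1}Ly(K)=v(K).\qedhere\]
\end{enumerate}
\end{proof}

\subsection{The two-stage game}

As in \cite{sv} and \cite{st14}, let the players first choose their strategic variables simultaneously, and then play the resulting pattern. For an admissible game, the pure subgame perfect equilibria correspond to the pure Nash equilibria of its table, read as a game with two actions for each player. Theorems \ref{t1} and \ref{t2} describe these first-stage games completely. One consequence singles out the case of three players.

\begin{corollary}
Every admissible three-player game with one alien has a pure subgame perfect equilibrium in the two-stage game. For every $n\geq4$ there is a smooth game with one alien that has none.
\end{corollary}

\begin{proof}
\begin{enumerate}
\item Let $n=3$. By \eqref{T2}, the alien is indifferent in the four patterns where the rivals use the same variable. Suppose that none of these is an equilibrium. By symmetry, whatever the alien chooses, each rival then strictly prefers the variable that the other rival does not use. So we obtain an equilibrium by letting Player 1 use $s_1$, Player 2 use $t_2$, and the alien respond optimally.

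\item Let $n\geq4$, and define $m$ and $d$ as in the proof of Theorem \ref{t1}. Give $0$ to each rival who uses $t_i$, give $A(m,d)$ to each rival who uses $s_i$, and give $-mA(m,d)$ to the alien, where
\[\begin{array}{c|cccc}
A(m,d)&m=0&m=1&m=2&m\geq3\\\hline
d=0&0&1&1&-1\\
d=1&0&2&-1&-1
\end{array}\]
This family satisfies \eqref{T1}, and it satisfies \eqref{T2} because $r\geq3$. By Theorem \ref{t1} it is the table of a smooth game.

If $m=0$ or $(m,d)=(1,0)$, a rival gains by switching to $s_i$. If $m\geq3$ or $(m,d)=(2,1)$, a rival gains by switching to $t_i$. At $(1,1)$ and at $(2,0)$ the alien gains by switching. Hence no pattern is an equilibrium.\qedhere
\end{enumerate}
\end{proof}

\section{Concluding Remarks}

We have determined the tables of all admissible games with at least two types. With one alien, the two equivalences of Satoh and Tanaka cannot be supplemented by any further equality or inequality among equilibrium payoffs, even for smooth games with scalar strategies. With any other division into types, only the zero-sum condition and symmetry remain. A general ranking of the patterns must therefore rest on additional structure.

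Theorem \ref{t1} uses scalar strategies and a nonlinear relation, while Theorem \ref{t3} uses linear demand and two-dimensional strategies. We do not know which tables occur when strategies are scalar and the relation is linear at the same time.

\end{document}
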